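# The Kronecker Approximation Error of Structured FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured FISTA (sFISTA) restores an image by replacing the blurring matrix $A$ in a Tikhonov problem with a sum $A_s$ of $s$ Kronecker products. Chen, Nagy, Xi and Yu bounded its objective error by an $O(k^{-2})$ iteration term plus an unspecified multiple of $\|A-A_s\|_F$. We sharpen the second term and allow any convex constraint or penalty. Errors are measured relative to the quadratic part of the optimal value. If $\|A-A_s\|_2\le\epsilon$ and the regularization weight $\lambda^2$ is raised to $\lambda^2+\epsilon^2$, the limiting error is at most $\epsilon^2/\lambda^2$, and no method that sees only $A_s$ can guarantee less. If the $s$ terms are instead sampled from a normalized point spread function (PSF), independently of the data, a similar shift makes the expected limiting error $O(1/(s\lambda^2))$ for every PSF and every image size. For $s\ge\lambda^{-2}$, this order is worst-case optimal among all data-independent $s$-term approximations. For zero or periodic boundary conditions the constant tends to $1$ as $s\to\infty$. Among approximations of bounded condition number this constant is optimal, and no deterministic choice has an error that tends to zero uniformly over PSFs.

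**Key words.** linear inverse problem, image restoration, Kronecker product approximation, structured FISTA, lower bounds

## 1. Introduction

An image degraded by a spatially invariant blur is modeled as $b=Ax+e$. Here $x\in\mathbb R^N$ holds the $N=mn$ pixels of the unknown scene, $e$ is noise, and $A$ is determined by a PSF and a boundary condition. Since $A$ is ill-conditioned, one solves a regularized problem

$$\min_x\ \Phi(x)=Q(x)+h(x),\qquad Q(x)=\tfrac12\|Ax-b\|^2+\tfrac{\lambda^2}{2}\|x\|^2. \tag{1.1}$$

Throughout, $\lambda>0$, the function $h$ is proper, closed and convex, and $x^*$ is the minimizer. Unlabeled norms are Euclidean or spectral. The term $h$ may impose nonnegativity or an $\ell_1$ penalty. When $h\ge0$ we have $Q(x^*)\le\Phi(x^*)$.

Products with $A$ become cheaper and easier to parallelize after an approximation

$$A\approx A_s=\sum_{i=1}^sK_i\otimes H_i$$

with structured factors [13, 15, 20]. This leads to the problem

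$$\min_x\ \Phi_s(x)=\tfrac12\|A_sx-b\|^2+\tfrac{\mu^2}{2}\|x\|^2+h(x), \tag{1.2}$$

whose minimizer we call $x_s^*$. The sFISTA of Chen, Nagy, Xi and Yu [5] applies FISTA [3] to (1.2) with $h=0$ and $\mu=\lambda$. Assuming a lower bound on the singular values of $A^TA_s+\lambda^2I$, their main theorem [5, Theorem 3.3] gives

$$\Phi(x_k)-\Phi(x^*)\le\frac{2L\|x_0-x_s^*\|^2}{(k+1)^2}+c_0\|A-A_s\|_F, \tag{1.3}$$

where $L$ is a Lipschitz constant and $c_0$ is unspecified. The last term is of first order in the approximation error and grows with the image size. It is also useful only for PSFs of nearly low rank, which excludes a long diagonal motion blur.

Optimal proximal gradient methods [12, 19] have since improved on the iteration error of FISTA, and bounds on the Kronecker rank of block-structured matrices are given in [9]. For the approximation error, Musco and Woodruff [14, Lemma 26] show that $\|A-A_s\|\le\epsilon$ gives relative objective error $O(\epsilon/\lambda)$ when $h=0$ and $\epsilon/\lambda$ is small. In that case an error of order $\epsilon^2$ also follows from perturbation bounds for the Tikhonov solution, such as those in [11]. The link between matrix uncertainty and extra regularization is familiar from robust least squares [6].

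For a sampled operator, the closest work we know is that of Zhang, Hong, Wang and Zhang [21]. They prove a dimension-free $O(1/s)$ rate for strongly convex-concave saddle point problems built from $s$ samples. Their bounds on the expected duality gap, which is what controls $\Phi$, carry an additional condition number factor.

In this paper we determine the size of the approximation term.

1. For any $A_s$ with $\|A-A_s\|\le\epsilon$, the choice $\mu^2=\lambda^2+\epsilon^2$ gives
$$\Phi(x_s^*)-\Phi(x^*)\le\frac{\epsilon^2}{\lambda^2}\,Q(x^*).$$
The constant $1$ is optimal (Theorems 3.4 and 4.1).

2. For any PSF whose entries have absolute sum $1$, with zero or periodic boundary conditions, $s$ sampled terms and an explicit $\mu$ give
$$\mathbb E\,\Phi(x_s^*)-\Phi(x^*)\le\min\Big\{4,\,1+\frac{8}{\lambda\sqrt s}\Big\}^2\,\frac{Q(x^*)}{s\lambda^2}$$
for each fixed $b$ and $h$. Reflective boundary conditions change only the constants (Corollary 3.5).

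3. For $s\ge\lambda^{-2}$, no $s$-term approximation chosen independently of $b$ and $h$ improves this order for all PSFs. If the condition number of (1.2) is kept bounded, then even for $h=0$ the asymptotic constant $1$ is optimal and randomization is necessary (Theorem 4.2).

We do not improve the iteration term. It keeps its $O(k^{-2})$ form and acquires the factor $(\mu+\|A-A_s\|)^2/\lambda^2$.

Section 2 describes the approximations. Section 3 contains the algorithm and its error and complexity analysis. Section 4 gives the lower bounds and an example, and Section 5 concludes.

## 2. Kronecker Decomposition

Let $S_i$ be the shift $(S_iv)_l=v_{l-i}$, where entries outside the index range are supplied by a zero, periodic or reflective boundary condition. Thus $S_i$ is Toeplitz, circulant or Toeplitz-plus-Hankel. A PSF $P=(p_{ij})$, indexed by offsets $|i|<m$ and $|j|<n$, has the blurring matrix

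$$A=\sum_{i,j}p_{ij}\,S_j\otimes S_i. \tag{2.1}$$

The entries of $S_i$ are zeros and ones, with at most one nonzero entry per row. A column has at most one nonzero entry, or two in the reflective case. Hence $\|S_j\otimes S_i\|\le\chi$, where $\chi=1$ for zero or periodic conditions and $\chi=2$ for reflective conditions. We write $\|P\|_1=\sum|p_{ij}|$ and call $P$ *normalized* if $\|P\|_1=1$.

By (2.1), an array $P_0$ of rank $s_0$ gives a matrix $A_0$ with $s_0$ structured Kronecker terms, and

$$\|A-A_0\|\le\chi\|P-P_0\|_1.$$

In [5, 13, 15], $P_0$ comes from a truncated weighted SVD of $P$, and the remainder is discarded.

We also allow the remainder to be sampled, as in Maurey's empirical method [16]. Draw $(i,j)$ with probability proportional to $|(P-P_0)_{ij}|$, and put

$$T=\|P-P_0\|_1\,\operatorname{sign}\big((P-P_0)_{ij}\big)\,S_j\otimes S_i.$$

With $q$ independent copies of $T$, set

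$$A_s=A_0+\frac1q\sum_{i=1}^qT_i. \tag{2.2}$$

This matrix has $s=s_0+q$ structured Kronecker terms, and $\mathbb EA_s=A$. The choice $P_0=0$ is permitted.

One hypothesis covers both constructions.

**Assumption 2.1.** The matrix $A_s$ has the form (2.2), where $A_0$ is fixed and the $T_i$ are independent random matrices with finitely many values. Moreover,

$$\|T_i\|\le\rho,\qquad\|A-\mathbb EA_s\|\le\epsilon,$$

and $b$, $h$ and the starting point do not depend on the $T_i$. We write $\sigma=\rho/\sqrt q$.

A deterministic approximation corresponds to $\rho=0$. The sampled one has $\epsilon=0$ and $\rho=\chi\|P-P_0\|_1$.

## 3. Structured FISTA

We first recall the iteration and its convergence rate for (1.2). We then bound its error for (1.1) and count operations.

### 3.1. The iteration

Let $L>0$ be a constant with $\|A_s\|^2\le L$ for every realization of $A_s$. Write $\operatorname{prox}_g(v)=\arg\min_x\{g(x)+\frac12\|x-v\|^2\}$.

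> **Algorithm 1** (sFISTA with parameter $\mu$).
>
> **Initialization.** Form $A_s$ once. Set $\bar x_1=x_0$, $t_1=1$, $k=1$.
>
> **Step 1.** $\displaystyle x_k=\operatorname{prox}_{h/(L+\mu^2)}\Big(\frac{L\bar x_k-A_s^T(A_s\bar x_k-b)}{L+\mu^2}\Big)$.
>
> **Step 2.** $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$.
>
> **Step 3.** $\bar x_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})$.
>
> **Step 4.** Stop, or increase $k$ and return to Step 1.

Products are evaluated through $A_s\operatorname{vec}(X)=\operatorname{vec}(\sum_iH_iXK_i^T)$. For $h=0$ and $\mu=\lambda$ this is the iteration of [5]. In general it is FISTA for (1.2) with smooth part $\frac12\|A_sx-b\|^2$, so the following known result applies.

**Theorem 3.1** ([3, Theorem 4.4], [2, Theorem 10.34]). *For every $k\ge1$,*

$$\Phi_s(x_k)-\Phi_s(x_s^*)\le\frac{2L\|x_0-x_s^*\|^2}{(k+1)^2}.$$

### 3.2. Error analysis

The proof of (1.3) compares values of $\Phi$ and $\Phi_s$, and these do differ at first order. We work instead with the solution and its residual together, so that the first-order terms cancel.

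For an $N\times N$ matrix $M$, let $x(M)$ solve (1.2) with $M$ in place of $A_s$. Put

$$y(M)=\frac{b-Mx(M)}{\mu},\qquad Z(M)=\begin{bmatrix}x(M)\\y(M)\end{bmatrix},\qquad J(M)=\begin{bmatrix}0&-M^T\\M&0\end{bmatrix}.$$

The matrix $J(M)$ is skew-symmetric and has norm $\|M\|$. The optimality condition reads

$$(\mu I+J(M))Z(M)=\begin{bmatrix}-g/\mu\\b\end{bmatrix},\qquad g\in\partial h(x(M)). \tag{3.1}$$

Let $Z,g$ and $Z',g'$ correspond to $M$ and $M'$. Subtracting the two conditions gives

$$(\mu I+J(M'))(Z-Z')=-J(M-M')Z-\begin{bmatrix}(g-g')/\mu\\0\end{bmatrix}.$$

Take the inner product with $Z-Z'$. Skew-symmetry and the monotonicity of $\partial h$ yield

$$\|Z(M)-Z(M')\|\le\frac{\|M-M'\|}{\mu}\,\|Z(M)\|. \tag{3.2}$$

For the rest of this section, $E=A-A_s$ and $Z=Z(A_s)$.

**Lemma 3.2.** *Let $\mu\ge\lambda$, $\gamma=\mu^2/\lambda^2$, and*

$$\Xi=\tfrac12\|J(E)Z\|^2-\tfrac12(\mu^2-\lambda^2)\|Z\|^2.$$

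*For every $x\in\operatorname{dom}h$ and $\theta\in(0,1)$,*

$$\Phi(x)-\Phi(x^*)\le\frac{(\mu+\|E\|)^2}{\theta\lambda^2}\big(\Phi_s(x)-\Phi_s(x_s^*)\big)+\frac{\gamma-1}{1-\theta}\,Q(x^*)+\frac{\Xi}{1-\theta/\gamma}. \tag{3.3}$$

*Proof.* Write $Z=(\hat x,\hat y)$, so that $\hat x=x_s^*$ and $g=\mu A_s^T\hat y-\mu^2\hat x\in\partial h(\hat x)$. Since $A_s\hat x=b-\mu\hat y$, every $z\in\mathbb R^N$ satisfies

$$\begin{aligned}
\langle g,\hat x-z\rangle&=-\mu^2\|Z\|^2+\mu\langle\hat y,b-Az\rangle+\mu\langle E^T\hat y+\mu\hat x,z\rangle\\
&\le-\mu^2\|Z\|^2+\tfrac{\lambda^2}2\|\hat y\|^2+\tfrac12\|E^T\hat y+\mu\hat x\|^2+\gamma Q(z),
\end{aligned}$$

by Young's inequality. Add $Q(\hat x)=\frac12\|E\hat x-\mu\hat y\|^2+\frac{\lambda^2}2\|\hat x\|^2$. The terms $\pm\mu\langle\hat y,E\hat x\rangle$ cancel, leaving

$$Q(\hat x)+\langle g,\hat x-z\rangle\le\gamma Q(z)+\Xi. \tag{3.4}$$

Put $\beta=\theta/\gamma$ and $t=1-\beta$, and choose $z=\hat x-t(x-x^*)$. Let $u(z)=(Az-b,\lambda z)$, so that $Q=\frac12\|u\|^2$. With $d=x-\hat x$ and $v=(Ad,\lambda d)$, we have

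$$u(z)=\big(\beta u(\hat x)-tv\big)+t\,u(x^*).$$

The inequality $\|w+w'\|^2\le\|w\|^2/\theta+\|w'\|^2/(1-\theta)$ gives

$$\begin{aligned}
\gamma Q(z)&\le\frac1{2\beta}\|\beta u(\hat x)-tv\|^2+\frac{\gamma t^2}{1-\theta}Q(x^*)\\
&=Q(\hat x)-tQ(x)+\frac t{2\beta}\|v\|^2+\frac{\gamma t^2}{1-\theta}Q(x^*),
\end{aligned}$$

where the equality uses $u(x)=u(\hat x)+v$. Insert this in (3.4), divide by $t$, and use $\gamma t=\gamma-\theta$:

$$Q(x)-Q(x^*)+\langle g,x-x^*\rangle\le\frac{\|v\|^2}{2\beta}+\frac{\gamma-1}{1-\theta}Q(x^*)+\frac\Xi t. \tag{3.5}$$

Let $D_h=h(x)-h(\hat x)-\langle g,d\rangle\ge0$. Then

$$h(x)-h(x^*)\le D_h+\langle g,x-x^*\rangle,\qquad\Phi_s(x)-\Phi_s(\hat x)=D_h+\tfrac12\|(A_sd,\mu d)\|^2.$$

Also $\|v\|\le(1+\|E\|/\mu)\|(A_sd,\mu d)\|$. Since $\beta<1$, it follows that $D_h+\|v\|^2/(2\beta)$ is at most the first term on the right of (3.3). Together with (3.5), this proves the lemma. $\square$

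The quantity $\Xi$ involves only the action of $J(E)$ on the single vector $Z$. For sampled approximations this action can be small even when $\|E\|$ is not. The difficulty is that $Z$ depends on the sample. We handle this by algorithmic stability [4], adapting the second-moment argument of Feldman and Vondrák [8] to the relative estimate (3.2).

**Lemma 3.3.** *Under Assumption 2.1, if $\sigma\le\mu/2$, then*

$$\mathbb E\|J(E)Z\|^2\le\Big(\epsilon+\sigma+\frac{8\sigma^2}\mu\Big)^2\,\mathbb E\|Z\|^2.$$

*Proof.* Write $E=E_0+\sum_{i=1}^qE_i$, where $E_0=A-\mathbb EA_s$ and $E_i=(\mathbb ET_i-T_i)/q$. For $i\ge1$, the matrix $J_i=J(E_i)$ has mean zero and norm at most $2\rho/q$. A variance is at most the corresponding second moment. Hence every random vector $V$ independent of $T_i$ satisfies

$$\mathbb E\|J_iV\|^2\le(\rho/q)^2\,\mathbb E\|V\|^2. \tag{3.6}$$

Let $Z_i=Z(A_s+E_i)$ and, for $i\ne j$, let $Z_{ij}=Z(A_s+E_i+E_j)$. The first does not depend on $T_i$, and the second depends on neither $T_i$ nor $T_j$. Put $r=\sigma/\mu$ and $\delta=2\rho/(q\mu)$, so that $\delta\le2r$ and $\rho\delta=2\sigma r$. By (3.2),

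$$\|Z-Z_i\|\le\delta\|Z\|,\qquad\|Z_i\|\le(1+\delta)\|Z\|,\qquad\|Z_i-Z_{ij}\|\le\delta(1+\delta)\|Z\|.$$

Decompose

$$J(E)Z=\underbrace{J(E_0)Z}_{\mathrm I}+\underbrace{\sum_iJ_i(Z-Z_i)}_{\mathrm{II}}+\underbrace{\sum_iJ_iZ_i}_{\mathrm{III}}.$$

The first two terms satisfy $\|\mathrm I\|\le\epsilon\|Z\|$ and $\|\mathrm{II}\|\le2\rho\delta\|Z\|=4\sigma r\|Z\|$.

For the third, let $i\ne j$. Averaging over $T_j$ shows that $\mathbb E\langle J_iZ_{ij},J_jZ_j\rangle=0$. Averaging over $T_i$ shows that $\mathbb E\langle J_i(Z_i-Z_{ij}),J_jZ_{ij}\rangle=0$. By Cauchy–Schwarz and (3.6),

$$\mathbb E\langle J_iZ_i,J_jZ_j\rangle=\mathbb E\langle J_i(Z_i-Z_{ij}),J_j(Z_j-Z_{ij})\rangle\le\frac{\rho^2\delta^2(1+\delta)^2}{q^2}\,\mathbb E\|Z\|^2.$$

Bounding the $q$ diagonal terms by (3.6) as well, we get

$$\mathbb E\|\mathrm{III}\|^2\le(1+\delta)^2(\sigma^2+\rho^2\delta^2)\,\mathbb E\|Z\|^2\le\sigma^2(1+2r)^2(1+4r^2)\,\mathbb E\|Z\|^2.$$

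For $r\le1/2$ we have $(1+2r)\sqrt{1+4r^2}\le(1+2r)(1+r)\le1+4r$. Minkowski's inequality completes the proof. $\square$

We can now state the replacement for (1.3).

**Theorem 3.4.** *Let $x_k$, $k\ge1$, be generated by Algorithm 1.*

*(a) Under Assumption 2.1, choose*

$$\omega=\epsilon+\sigma\min\Big\{4,\,1+\frac{8\sigma}\lambda\Big\},\qquad\mu^2=\lambda^2+\omega^2.$$

*Then*

$$\mathbb E\,\Phi(x_k)-\Phi(x^*)\le\left(\frac{\sqrt{2L}\,D}{k+1}+\frac\omega\lambda\sqrt{Q(x^*)}\right)^2, \tag{3.7}$$

*where $D^2=\lambda^{-2}\,\mathbb E\big[(\mu+\|A-A_s\|)^2\|x_0-x_s^*\|^2\big]$. Moreover,*

$$\mathbb E\,\Phi(x_s^*)-\Phi(x^*)\le\frac{\omega^2}{\lambda^2}\,Q(x^*). \tag{3.8}$$

*(b) If $A_s$ is deterministic, $\|A-A_s\|\le\epsilon$, and $\mu=\lambda$, then*

$$\Phi(x_k)-\Phi(x^*)\le\Big(1+\frac\epsilon\lambda\Big)^2\left(\frac{\sqrt{2L}\,\|x_0-x_s^*\|}{k+1}+\frac\epsilon\lambda\sqrt{Q(x^*)}\right)^2. \tag{3.9}$$

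*Proof.* (a) If $\sigma\le3\lambda/8$, then $\sigma\le\mu/2$ and $8\sigma/\mu\le8\sigma/\lambda\le3$. Otherwise $\mu\ge\omega\ge4\sigma$, and so $8\sigma/\mu\le2$. In both cases Lemma 3.3 applies and $\epsilon+\sigma+8\sigma^2/\mu\le\omega$. Hence $\mathbb E\,\Xi\le0$.

Take expectations in (3.3) with $x=x_k$, and use Theorem 3.1:

$$\mathbb E\,\Phi(x_k)-\Phi(x^*)\le\frac1\theta\cdot\frac{2LD^2}{(k+1)^2}+\frac1{1-\theta}\cdot\frac{\omega^2}{\lambda^2}Q(x^*).$$

The infimum over $\theta$ is the right side of (3.7). Taking $x=x_s^*$ and letting $\theta\to0$ gives (3.8).

(b) Now $\gamma=1$ and $\|Z(A)\|^2=2Q(x^*)/\lambda^2$. By (3.2), $\|Z\|\le(1+\epsilon/\lambda)\|Z(A)\|$. Therefore

$$\Xi\le\Big(1+\frac\epsilon\lambda\Big)^2\frac{\epsilon^2}{\lambda^2}Q(x^*).$$

Insert this and Theorem 3.1 in (3.3), and take the infimum over $\theta$. $\square$

Part (b) covers the unmodified iteration of [5]. Its right side is the first term of (1.3) plus $O(\epsilon/k)+O(\epsilon^2)$. The error $\epsilon$ is measured in the spectral norm, and no hypothesis on $A^TA_s+\lambda^2I$ is needed.

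Applying part (a) with $P_0=0$, $q=s$, $\epsilon=0$ and $\rho=\chi$ gives a bound for all PSFs.

**Corollary 3.5.** *Let $P$ be a normalized PSF, let $A_s$ consist of $s$ sampled terms, and choose $\mu$ as in Theorem 3.4(a). For every image size and every fixed $b$ and $h$,*

$$\mathbb E\,\Phi(x_s^*)-\Phi(x^*)\le\min\Big\{4,\,1+\frac{8\chi}{\lambda\sqrt s}\Big\}^2\,\frac{\chi^2}{s\lambda^2}\,Q(x^*).$$

### 3.3. Complexity analysis

Since $\Phi$ is $\lambda^2$-strongly convex, (3.8) gives $\mathbb E\|x_s^*-x^*\|^2\le2\omega^2Q(x^*)/\lambda^4$. Also $\|A-A_s\|\le\epsilon+2\rho$. Thus

$$D\le\frac{\mu+\epsilon+2\rho}{\lambda}\Big(\|x_0-x^*\|+\frac{\omega}{\lambda^2}\sqrt{2Q(x^*)}\Big),$$

so the iteration term in (3.7) has no hidden dependence on $N$.

In the setting of Corollary 3.5, let $\lambda,\eta\in(0,1]$, $x_0=0$, $L=\chi^2$ and $s=\lceil64\chi^2/(\eta\lambda^2)\rceil$. Then $\omega/\lambda\le\sqrt\eta/2$. Since $\|x^*\|\le\sqrt{2Q(x^*)}/\lambda$, we have $D=O(\lambda^{-2}\sqrt{Q(x^*)})$. The expected error is therefore at most $\eta Q(x^*)$ after $O(\lambda^{-2}\eta^{-1/2})$ iterations. Each iteration costs one proximal step and $O(sN)$ operations, because the sampled factors are shifts.

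Lemma 3.2 holds for every $x$, so any faster solver for (1.2) can be substituted. For example, by Theorem 3.1 and strong convexity, restarting every $\lceil\sqrt{8L}/\mu\rceil$ iterations at least halves $\|x-x_s^*\|^2$ in each cycle. The iteration count then falls to $O(\lambda^{-1}\log(2/(\lambda\eta)))$.

For comparison, matrix concentration [18] combined with the perturbation bound of [14] gives $s=O(\lambda^{-2}\eta^{-2}\log N)$ when $h=0$. That guarantee holds for all $b$ at once. Ours holds in expectation for each fixed $b$ and $h$, and needs $s=O(\lambda^{-2}\eta^{-1})$.

This number is still large when $\lambda$ is small. Sampling is therefore most relevant for wide PSFs, or for the remainder of a truncated SVD, where $\rho=\chi\|P-P_0\|_1$ is already small.

## 4. Lower Bounds and an Example

We begin with the deterministic case of (3.8).

**Theorem 4.1.** *Let $h=0$, $\epsilon>0$, and let $A_s$ be any singular matrix. There is $b\ne0$ with the following property. For every $x$, some matrix $A$ with $\|A-A_s\|=\epsilon$ satisfies*

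$$\Phi(x)-\Phi(x^*)\ge\frac{\epsilon^2}{\lambda^2}\,\Phi(x^*).$$

*Proof.* Take unit vectors $b,v$ with $A_s^Tb=0$ and $A_sv=0$. Let $\Phi_\pm$ correspond to $A_\pm=A_s\pm\epsilon bv^T$. Then

$$\tfrac12\big(\Phi_+(x)+\Phi_-(x)\big)\ge\tfrac12\|A_sx-b\|^2\ge\tfrac12,$$

so one of the two values is at least $1/2$. On the other hand, evaluating at $\pm\epsilon v/(\lambda^2+\epsilon^2)$ shows that $\min\Phi_\pm\le\lambda^2/(2\lambda^2+2\epsilon^2)$. $\square$

We turn to the dependence on $s$, using $n\times n$ images. An *$s$-term surrogate* is a random pair $(B,\mu)$, where $\mu>0$ and $B$ is a sum of $s$ Kronecker products of arbitrary real $n\times n$ matrices. Its distribution may depend on $A$ and $\lambda$, but not on $b$ or $h$. Let $x_B$ solve (1.2) with $A_s=B$. The surrogate has *accuracy $\eta$* for $(b,h)$ if

$$\mathbb E\,\Phi(x_B)-\Phi(x^*)\le\eta\,Q(x^*).$$

It is *$\kappa$-conditioned* if $\|B\|^2\le\kappa\mu^2$ for every realization.

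**Theorem 4.2.** *Fix $\lambda>0$ and one of the three boundary conditions. Each blurring matrix below comes from a nonnegative normalized PSF.*

*(a) For every $s\ge\lambda^{-2}$ there is a blurring matrix, with a PSF of width $O(s^2)$, for which no $s$-term surrogate has accuracy $10^{-6}/(s\lambda^2)$ for all $b$ and $h$.*

*(b) Let $\kappa>0$ and $0<\alpha<1$. For every sufficiently large $s$ there is a blurring matrix for which no $\kappa$-conditioned $s$-term surrogate has accuracy $\alpha/(s\lambda^2)$ for $h=0$ and all $b$.*

*(c) Let $\kappa>0$. For every $s$ there is a blurring matrix for which no deterministic $\kappa$-conditioned $s$-term surrogate has accuracy*

$$\eta_0=\frac{\lambda^2}{25(1+\lambda^2)^2(1+\kappa)^2}$$

*for $h=0$ and all $b$.*

The proof uses classical facts about $\Lambda(4)$ sets and Riesz products [17] and about the rank of perturbed identity matrices [1], and we include the short arguments. The test with weakly correlated frequencies in (b) has an analogue in distributed correlation estimation [10].

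*Proof.* **Preliminaries.** For a finite set $\mathcal I$ of nonnegative integers, take

$$A=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}S_i\otimes S_i. \tag{4.1}$$

Let $\psi(t)=\exp(2\pi\sqrt{-1}\,t/n)$. For $\xi,\zeta\in\mathbb Z_n$, define

$$e_\xi=n^{-1/2}\big(\psi(-l\xi)\big)_{l=1}^n,\qquad d=e_\zeta\otimes e_\xi,\qquad a=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\psi(i\xi+i\zeta).$$

The vectors $d$ form an orthonormal basis of $\mathbb C^N$. Put

$$F_A=\lambda^2(A^TA+\lambda^2I)^{-1}A^T,\qquad f(z)=\frac{\lambda^2\bar z}{|z|^2+\lambda^2}.$$

The map $f$ is $1$-Lipschitz on $\mathbb C$, as its radial and tangential derivatives show.

The shift $S_i$ differs from its periodic version in at most $2i$ entries. So $Ad-ad$ and $A^Td-\bar ad$ have norm $O(n^{-1/2})$ for fixed $\mathcal I$, uniformly in $\xi,\zeta$. The same then holds for $(A^TA+\lambda^2I)(F_Ad-f(a)d)$. Therefore

$$\varepsilon_n:=\max_{\xi,\zeta}\big(\|Ad-ad\|+\|F_Ad-f(a)d\|\big)\longrightarrow0\qquad(n\to\infty). \tag{4.2}$$

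The *symbol* of a matrix $C$ is

$$[C](\xi,\zeta)=d^*Cd=\sum_{i,j\in\mathbb Z_n}c_{ij}\,\psi(i\xi+j\zeta).$$

The symbol of a Kronecker product is a function of $\xi$ times a function of $\zeta$. Thus, if $C$ has $s$ Kronecker terms, both $([C](\xi,\zeta))$ and $(c_{ij})$ have rank at most $s$. All $L^p$ norms below refer to the uniform probability on $\mathbb Z_n^2$.

Suppose that $\mathcal I\subset[1,n/2)$ is a Sidon set, meaning that the sums $i+i'$ with $i\le i'$ are distinct. Let $\Lambda=\mathcal I\cup(-\mathcal I)$, and let $\Pi$ be the orthogonal projection onto the frequencies in $\Lambda\times\Lambda$.

If $g$ has its frequencies in one of the four sets $(\pm\mathcal I)\times(\pm\mathcal I)$, each frequency of $g^2$ arises from at most four ordered pairs. Cauchy–Schwarz gives $\|g\|_{L^4}^4\le4\|g\|_{L^2}^4$. Adding the four pieces gives $\|\Pi c\|_{L^4}\le2\sqrt2\,\|\Pi c\|_{L^2}$ for any function $c$. Hölder's inequality applied to $\|\Pi c\|_{L^2}^2=\langle c,\Pi c\rangle$ now yields

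$$\|\Pi c\|_{L^2}\le3\|c\|_{L^{4/3}}. \tag{4.3}$$

**Part (a).** Take a Sidon set of $2s$ positive integers of size $O(s^2)$, which exists by [7]. Take $n>2\max\mathcal I$ so large that $\varepsilon_n\le1/(6\sqrt s)$. Suppose a surrogate has accuracy $\eta=10^{-6}/(s\lambda^2)\le1$ for all $b$ and $h$.

Fix real unit vectors $u,v$, and put

$$\ell_A=\|Av\|^2+\lambda^2,\quad\ell_B=\|Bv\|^2+\mu^2,\quad Y=u^T(B-A)v,\quad V=\frac{\ell_B}{2\ell_A}.$$

We use two test problems, both with $h=+\infty$ off the line $\mathbb Rv$.

First let $b=u$ and $h(tv)=t\,u^TAv$. Then $x^*=0$, $Q(x^*)=1/2$ and $x_B=(Y/\ell_B)v$. The accuracy hypothesis says that $\ell_A\,\mathbb E(Y/\ell_B)^2\le\eta$. Hence

$$\mathbb E[Y^2;\,V<1]\le4\ell_A\eta.$$

Next let $b=0$ and $h(tv)=-\ell_At+(\tau-1)\ell_A|t-1|$, where $\tau\ge1$. Then $x^*=v$ and $Q(x^*)=\ell_A/2$. If $V\ge\tau$, then $x_B=tv$ with $t=\tau\ell_A/\ell_B\le1/2$. The objective error is then at least $\ell_A/8+(\tau-1)\ell_A/2\ge\tau\ell_A/8$. So $\mathbb P(V\ge\tau)\le4\eta/\tau$, and integration gives

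$$\mathbb E[V^{2/3};\,V\ge1]\le12\eta.$$

On $\{V\ge1\}$ we have $|Y|\le\sqrt{\ell_A}+\sqrt{\ell_B}\le3\sqrt{\ell_AV}$. The two tests therefore give

$$\big(\mathbb E|Y|^{4/3}\big)^{3/4}\le2\sqrt{\ell_A\eta}+3\sqrt{\ell_A}\,(12\eta)^{3/4}\le22\sqrt{\ell_A\eta}.$$

Apply this, by homogeneity, to the four pairs formed from the real and imaginary parts of $d$:

$$\big(\mathbb E|d^*(B-A)d|^{4/3}\big)^{3/4}\le44\sqrt{\eta\,(\|Ad\|^2+\lambda^2)}.$$

The mean of $\|Ad\|^2$ over $\xi,\zeta$ is at most $((2s)^{-1/2}+\varepsilon_n)^2\le1/s\le\lambda^2$. By Jensen's inequality, some realization has $\|[B-A]\|_{L^{4/3}}\le63\lambda\sqrt\eta$. Then (4.3) gives

$$\|\Pi[B-A]\|_{L^2}\le0.189/\sqrt s.$$

However, the coefficient matrix of $a$ has $2s$ singular values equal to $1/(2s)$, while that of $\Pi[B]$ has rank at most $s$. The Eckart–Young theorem gives

$$\|\Pi[B-A]\|_{L^2}\ge\frac1{2\sqrt s}-\varepsilon_n\ge\frac1{3\sqrt s},$$

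a contradiction.

**Reduction for $h=0$.** Put

$$F=\lambda^2(B^TB+\mu^2I)^{-1}B^T,\qquad W=\mu^{-2}B^TB,\qquad C=\lambda^2\mu^{-2}B^T.$$

For a $\kappa$-conditioned surrogate, $C$ has $s$ Kronecker terms, and

$$C=(I+W)F,\qquad0\preceq W\preceq\kappa I,\qquad W=\mu^2\lambda^{-4}CC^T. \tag{4.4}$$

We have $x_B-x^*=\lambda^{-2}(F-F_A)b$ and $Q(x^*)\le\frac12\|b\|^2$. By strong convexity, accuracy $\eta$ for all $b$ implies

$$\mathbb E\|(F-F_A)b\|^2\le\eta\lambda^2\|b\|^2. \tag{4.5}$$

Since the matrices are real, (4.5) also holds for complex $b$.

**Part (b).** Choose $\delta>0$ with $\alpha'=(1+\delta)\alpha<1$. As $f(\theta)/\theta\to1$ when $\theta\downarrow0$, we can fix $\theta\in(0,1/2]$ with

$$f(\theta)>\theta\sqrt{\alpha'}+(1+\kappa)\theta^2. \tag{4.6}$$

The $O$-constants below depend only on $\lambda$, $\kappa$ and $\alpha$. Let $R=s^2$ and $\mathcal I=\{3,3^2,\dots,3^R\}$, which is a Sidon set. Take $n>3^{R+1}$ with $\varepsilon_n\le1/s$.

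For $\vartheta\in\{0,\theta\}$, let $\mathbb M_\vartheta$ denote the average over $(\xi,\zeta)$ with the nonnegative weight

$$\prod_{r=1}^R\big(1+2\vartheta\operatorname{Re}\psi(3^r(\xi+\zeta))\big).$$

The sums $\sum_r\nu_r3^r$ with $\nu_r\in\{-1,0,1\}$ are distinct modulo $n$. So the weight is a probability density, and

$$\mathbb M_\vartheta\,\psi(i\xi+j\zeta)=\begin{cases}\vartheta^{\sum|\nu_r|}&\text{if }i\equiv j\equiv\sum_r\nu_r3^r,\\0&\text{otherwise.}\end{cases} \tag{4.7}$$

In particular, $\mathbb M_\vartheta|a-\vartheta|^2\le1/R$. Hence $\big(\mathbb M_\vartheta\|F_Ad-f(\vartheta)d\|^2\big)^{1/2}\le2/s$.

Suppose that (4.5) holds with $\eta=\alpha/(s\lambda^2)$. Then some realization satisfies

$$\mathbb M_0\|(F-F_A)d\|^2+\delta\,\mathbb M_\theta\|(F-F_A)d\|^2\le\alpha'/s.$$

Fix this realization. It obeys

$$\big(\mathbb M_0\|Fd\|^2\big)^{1/2}\le\sqrt{\frac{\alpha'}s}+\frac2s,\qquad\big(\mathbb M_\theta\|Fd-f(\theta)d\|^2\big)^{1/2}=O(s^{-1/2}). \tag{4.8}$$

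We estimate $\mathbb M_\theta[C]$ from both sides. By (4.4),

$$[C]=f(\theta)(1+d^*Wd)+d^*(I+W)(Fd-f(\theta)d).$$

Since $d^*Wd\ge0$, this gives

$$\operatorname{Re}\mathbb M_\theta[C]\ge f(\theta)-O(s^{-1/2}). \tag{4.9}$$

For large $s$, (4.4) and (4.8) give $\sum|c_{ij}|^2\le\mathbb M_0\|Cd\|^2\le(1+\kappa)^2/s$. For a matrix of rank at most $s$, the sum of the moduli of the diagonal entries is at most the nuclear norm, hence at most $\sqrt s$ times the Frobenius norm. Apply this to $(c_{ij})$ and to its $\Lambda\times\Lambda$ submatrix. By (4.7),

$$\begin{aligned}
|\mathbb M_\theta[C]|&\le|c_{00}|+\theta\sum_{i\in\Lambda}|c_{ii}|+\theta^2\sum_i|c_{ii}|\\
&\le O(s^{-1/2})+\theta\sqrt s\,\|\Pi[C]\|_{L^2}+(1+\kappa)\theta^2.
\end{aligned} \tag{4.10}$$

It remains to show that $WF$ contributes little to $\Pi[C]$. For large $s$, (4.8) gives

$$f(\theta)/2\le\|F\|\le\lambda^2/(2\mu),$$

so $\mu=O(1)$. Using $\|Wd\|^4\le\kappa^3d^*Wd$, we obtain

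$$\mathbb M_0\|Wd\|^4\le\frac{\kappa^3}N\operatorname{tr}W=\frac{\kappa^3\mu^2}{\lambda^4}\,\mathbb M_0\|Cd\|^2=O(s^{-1}).$$

Since $|[WF]|\le\|Wd\|\,\|Fd\|$, Hölder's inequality gives $\|[WF]\|_{L^{4/3}}=O(s^{-3/4})$. By (4.3) and (4.8),

$$\|\Pi[C]\|_{L^2}\le\|[F]\|_{L^2}+3\|[WF]\|_{L^{4/3}}\le\sqrt{\alpha'/s}+O(s^{-3/4}).$$

Together with (4.9) and (4.10), this yields

$$f(\theta)\le\theta\sqrt{\alpha'}+(1+\kappa)\theta^2+O(s^{-1/4}),$$

which contradicts (4.6) for large $s$.

**Part (c).** Let $w=16^s+1$ and $\mathcal I=\{0,\dots,w-1\}$. Take $n$ to be a multiple of $w$ with $\varepsilon_n\le f(1)/(20(1+\kappa))$. Suppose a deterministic surrogate has accuracy $\eta_0$. Since $\lambda\sqrt{\eta_0}=f(1)/(5(1+\kappa))$, inequality (4.5) gives

$$\|Fd-f(a)d\|\le\frac{f(1)}{4(1+\kappa)}.$$

Thus $[C]$ differs from $f(a)(1+d^*Wd)$ by at most $f(1)/4$.

Restrict to $\xi=jn/w$ and $\zeta=-ln/w$ with $0\le j,l<w$. There $a=1$ if $j=l$, and $a=0$ otherwise. We obtain a $w\times w$ matrix of rank at most $s$. Its diagonal entries have modulus at least $3f(1)/4$, and its other entries have modulus at most $f(1)/4$.

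Divide each row by its diagonal entry. In the maximum norm, the rows become unit vectors at mutual distance at least $2/3$, in a space of real dimension at most $2s$. The open balls of radius $1/3$ around them are disjoint and lie in the ball of radius $4/3$. Comparing volumes gives $w\le4^{2s}$, a contradiction. $\square$

For zero or periodic boundary conditions, the surrogate of Corollary 3.5 is $\lambda^{-2}$-conditioned. Hence, for fixed $\lambda$ and fixed $\kappa\ge\lambda^{-2}$, the best accuracy that $\kappa$-conditioned $s$-term surrogates can guarantee over all normalized PSFs and image sizes is

$$\frac{1+o(1)}{s\lambda^2}\qquad(s\to\infty).$$

The PSFs in parts (b) and (c) are exponentially wide. These parts concern guarantees that are uniform in the size, and a particular PSF may admit much better approximations. The following example shows that the usual truncation already fails for a PSF of width $2s$.

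**Example 1** (diagonal motion blur). Take (4.1) with $\mathcal I=\{0,\dots,2s-1\}$ and zero boundary conditions. The $S_i$ are orthogonal in the Frobenius inner product, with $\|S_i\|_F^2=n-i$. So (4.1) is, up to normalization, a Kronecker singular value decomposition [20]. The Frobenius-optimal approximation used in [5] is therefore

$$A_s=\frac1{2s}\sum_{i=0}^{s-1}S_i\otimes S_i.$$

Let $h=0$, $\mu=\lambda$, and let $b$ be the constant image of norm one. As $n\to\infty$, the argument for (4.2) gives

$$x^*=\frac b{1+\lambda^2}+o(1),\qquad x_s^*=\frac{2b}{1+4\lambda^2}+o(1).$$

Consequently,

$$\frac{\Phi(x_s^*)-\Phi(x^*)}{\Phi(x^*)}\longrightarrow\frac{(1-2\lambda^2)^2}{\lambda^2(1+4\lambda^2)^2}.$$

For small $\lambda$ this is about $\lambda^{-2}$, whatever the value of $s$. With the same number of sampled terms, Corollary 3.5 bounds the expected relative error by $16/(s\lambda^2)$.

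## 5. Conclusion

The approximation error of sFISTA is of second order in the spectral norm of $A-A_s$, for any convex constraint or penalty. A shift of the regularization parameter attains the optimal constant. With sampled Kronecker terms, the expected relative error for fixed data is $O(1/(s\lambda^2))$ for every normalized PSF and image size, and this order is worst-case optimal for $s\ge\lambda^{-2}$.

Two questions remain open. For reflective boundary conditions, our bounds place the optimal asymptotic constant between $1$ and $4$. We also do not know whether the conditioning hypothesis in Theorem 4.2(b) and (c) can be removed.
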